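\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\large\bf A short proof of asymptotic normality for Gini indices of two semicontinuous populations under density ratio models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule
{\small
\begin{quotation}
\noindent
Yuan, Li and Wu showed that, under a density ratio model, the maximum empirical likelihood estimators of two Gini indices are jointly asymptotically normal. We give a short, self-contained proof. Expanding a square reduces each Gini index to a linear functional. For a linear functional, the score equation of logistic regression shows that fitting the model amounts to an orthogonal projection. The limit law then follows from the ordinary central limit theorem, and the efficiency gain from Pythagoras' theorem. No U-statistics or weak convergence of processes are needed, and one argument covers excess zeros in both, one or neither of the populations. We also correct two misprints in the covariance formula.

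\medskip\noindent
{\bf Keywords:} Density ratio model, empirical likelihood, Gini index, orthogonal projection.
\end{quotation}}
\hrule

\section{Introduction}

The Gini index summarizes how unevenly a nonnegative quantity, such as income or medical cost, is spread over a population. Many units may have the value zero. We therefore consider two independent random samples
\begin{equation}\label{mixture}
X_{i1},\ldots,X_{in_i}\sim F_i(x)=\nu_iI(x\ge0)+(1-\nu_i)G_i(x),\qquad i=0,1,
\end{equation}
where $\nu_i\in[0,1)$ and $G_i$ is a continuous cumulative distribution function (CDF) on $(0,\infty)$. The parameters of interest are the indices $\G_i=E|X_{i1}-X_{i2}|/\{2E(X_{i1})\}$.

The nonparametric theory of the Gini index goes back to Hoeffding (1948); see also Davidson (2009) and Qin et al.\ (2010). It treats each sample on its own. The density ratio model (DRM) of Anderson (1979) lets the samples share information by assuming
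\begin{equation}\label{drm}
dG_1(x)=\exp\{\theta^\top Q(x)\}\,dG_0(x),\qquad Q(x)=(1,q(x)^\top)^\top,
\end{equation}
with $q$ known and with $\theta$ and $G_0$ unknown.

Yuan, Li and Wu (2021), cited below as YLW, introduced the maximum empirical likelihood estimators (MELEs) of $\G_0$ and $\G_1$ under \eqref{mixture} and \eqref{drm}. Their main theorem gives the joint limit law. Its proof expands two double sums in the estimated parameters and projects the resulting one-sample and two-sample V-statistics. It then applies a theorem of Yuan et al.\ (2020) on linear functionals, which rests in turn on the joint limit law of all the estimated parameters. We know of no other proof. Wang et al.\ (2026) also use U- and V-statistics for the Gini index, in a nonresponse model. Zhuang et al.\ (2025) study weak convergence of the fitted CDFs under the DRM, for populations with bounded densities. Process limits are not an immediate shortcut here. The Gini index is discontinuous in the supremum norm, and convergence in $L^1$ requires more than a second moment even for the ordinary empirical process (del Barrio et al., 1999).

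Our contribution is a proof whose only limit theorems are the law of large numbers and the classical central limit theorem. It rests on two observations. First, the nonlinear part of the error in a Gini index is a squared $L^2$ distance between CDFs, which can be controlled by a variance bound. Second, the MELE of $\int f\,dG_i$ differs from the sample mean by a sum of logistic residuals weighted by $f$. This sum vanishes when $f$ is a component of $Q$. We may therefore take $f$ orthogonal to $Q$, and then the estimated parameters have no first-order effect. Their limit law is never needed.

The ingredients have known sources. The survival-function form of the index is due to Dorfman (1979), and the quadratic remainder for Gini's mean difference is found in Beutner and Z\"ahle (2014, Example 3.10). The link with logistic regression comes from Prentice and Pyke (1979) and Qin and Zhang (1997); Wang et al.\ (2017) use it for data with zeros. Removing a nuisance parameter by orthogonalization is Neyman's (1959) idea, and locating a maximizer by concavity is standard (Hjort and Pollard, 1993). The projection residual itself appears in Corollary 1 of Yuan et al.\ (2020) and Theorem 3 of YLW. There it serves to compare two covariance matrices that have already been derived, whereas here it produces the limit theorem.

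Section 2 defines the estimators and states the results. Section 3 evaluates the covariance in an example, and Section 4 concludes. All proofs are in the Supplementary Material that follows the references.

\section{Main Results}

Write $n=n_0+n_1$, let $n_{i1}$ count the positive observations in sample $i$, and let $\sum_+$ denote a sum over all $(i,j)$ with $X_{ij}>0$.

\subsection{The MELEs of the two indices}

The empirical likelihood is the product of a binomial factor and a factor for the positive observations. The first gives $\hat\nu_i=1-n_{i1}/n_i$. For the second, $(\hat\theta,\hat p_{ij})$ maximizes
\begin{equation}\label{el}
\sum\nolimits_+\{\log p_{ij}+i\,\theta^\top Q(X_{ij})\}
\end{equation}
subject to $p_{ij}>0$ and $\sum_+p_{ij}=\sum_+p_{ij}\exp\{\theta^\top Q(X_{ij})\}=1$. The fitted CDFs $\hat G_0$ and $\hat G_1$ put masses $\hat p_{ij}$ and $\hat p_{ij}\exp\{\hat\theta^\top Q(X_{ij})\}$ at $X_{ij}$.

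For a CDF $K$ on $(0,\infty)$, put $m(K)=\int x\,dK$ and $\psi(K)=\int2xK(x)\,dK$. The estimators of YLW are
\begin{equation}\label{est}
\hat\G_i=2\hat\nu_i-1+(1-\hat\nu_i)\,\psi(\hat G_i)/m(\hat G_i),\qquad i=0,1.
\end{equation}
The nonparametric estimator $\tilde\G_i$ is given by the same formula with $\hat G_i$ replaced by $\tilde G_i$, the empirical CDF of the positive part of sample $i$.

\subsection{Asymptotic properties of the MELEs}

We use the notation of YLW, except that only the true value $\theta^*$ carries a star. Our conditions are as follows.
\begin{itemize}
\item[C1:] $n_0/n\to w_0\in(0,1)$. We put $w_1=1-w_0$.
\item[C2:] Model \eqref{drm} holds at $\theta^*$, and $\int\exp(\theta^\top Q)\,dG_0$ is finite for $\theta$ near $\theta^*$.
\item[C3:] If $c^\top Q=0$ almost everywhere under $G_0$, then $c=0$.
\item[C4:] $G_0$ and $G_1$ have finite second moments.
\end{itemize}
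Conditions C1 and C2 are those of YLW. Conditions C3 and C4 are implied by theirs, which also require continuity of $Q$ and second moments under nearby values of $\theta$.

Let $E_0$ denote integration against $G_0$, and set $m_i=m(G_i)$, $\psi_i=\psi(G_i)$ and
\begin{gather*}
a_i=w_i(1-\nu_i),\qquad \Delta=a_0+a_1,\qquad \rho=a_1/\Delta,\qquad \omega=\exp(\theta^{*\top}Q),\\
h=1-\rho+\rho\omega,\qquad h_1=\rho\omega/h,\qquad h_0=1-h_1,\\
u_i(x)=(2\nu_i-1)x+(1-\nu_i)\Big[2\Big\{xG_i(x)+\int_x^\infty z\,dG_i(z)\Big\}-\psi_i\Big],\\
u=(x,\ u_0,\ \omega x,\ \omega u_1)^\top,\qquad
\tilde u=(-\rho x,\ -\rho u_0,\ (1-\rho)x,\ (1-\rho)u_1)^\top,\\
A=a_0E_0(h_1QQ^\top),\qquad B=E_0(h_1\tilde uQ^\top)A^{-1}E_0(h_1Q\tilde u^\top),\\
J=\begin{pmatrix}-\G_0/m_0&1/m_0&0&0\\0&0&-\G_1/m_1&1/m_1\end{pmatrix},\qquad
\Lambda=\diag\Big\{\frac{\nu_i(1-\G_i)^2}{a_i}\Big\}_{i=0,1}.
\end{gather*}

\begin{theorem}\label{thm1}
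Let $\nu_0,\nu_1\in[0,1)$ and suppose that C1--C4 hold. The MELEs exist and are unique with probability tending to one, and
$\sqrt n\,(\hat\G_0-\G_0,\ \hat\G_1-\G_1)^\top\to N(0,\Sigma)$ in distribution, where
\begin{equation}\label{sigma}
\Sigma=J\Big[\frac1\Delta E_0\Big(\frac{uu^\top}{h}\Big)+\frac1{\rho^2}B\Big]J^\top+\Lambda .
\end{equation}
\end{theorem}

This contains Theorems 1 and 2 of YLW, and also the case in which exactly one $\nu_i$ is zero.

\begin{remark}
Formula \eqref{sigma} corrects two misprints in equation (15) of the arXiv version of YLW, the version we have used. There, the last entry of $u$ reads $\omega u_0$, and the factor $1/\Delta$ multiplies $B$ as well. The matrix $J\Gamma J^\top$ obtained in their supplement, before its final simplification, agrees with \eqref{sigma}. Section 3 shows that the extra factor changes the value and must be removed.
\end{remark}

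The same proof gives the efficiency comparison, Theorem 3 of YLW. Put
\begin{equation}\label{phi}
\varphi_i(x)=\{u_i(x)-\G_ix\}/m_i,\qquad D=\tilde u-a_0E_0(h_1\tilde uQ^\top)A^{-1}Q.
\end{equation}

\begin{theorem}\label{thm2}
Under the conditions of Theorem \ref{thm1}:
\begin{itemize}
\item[(a)] $\sqrt n\,(\tilde\G_0-\G_0,\ \tilde\G_1-\G_1)^\top\to N(0,\Sigma_{non})$ in distribution, where
\[\Sigma_{non}=\diag\Big\{a_i^{-1}\int\varphi_i^2\,dG_i\Big\}_{i=0,1}+\Lambda;\]
\item[(b)] $\Sigma_{non}-\Sigma=\{\Delta\rho^2(1-\rho)\}^{-1}JE_0(h_1DD^\top)J^\top$, which is positive semidefinite.
\end{itemize}
\end{theorem}

\subsection{Functions of the two indices}

Suppose that $\phi$ is differentiable at $(\G_0,\G_1)$ with gradient $c$. By the delta method, $\sqrt n\{\phi(\hat\G_0,\hat\G_1)-\phi(\G_0,\G_1)\}\to N(0,c^\top\Sigma c)$ in distribution. This is Theorem 4 of YLW. The choice $c=(1,-1)^\top$ corresponds to the difference of the indices.

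\section{An Example}

Let $G_0=G_1$ be uniform on $(0,1)$, with $q(x)=x$ and $w_i=\nu_i=1/2$. Then $\Delta=\rho=1/2$, $\G_i=2/3$ and
\[
\varphi_i(x)=(x^2-x+\tfrac16)-\tfrac13(x-\tfrac12).
\]
The first summand is orthogonal to $Q$ and has mean square $1/180$. The second is a linear function of $Q$ and has mean square $1/108$. Hence the asymptotic variances of $\hat\G_0$ and $\tilde\G_0$ are, respectively,
\[
\frac4{135}+\frac1{54}+\frac29=\frac{73}{270}\qquad\text{and}\qquad\frac8{135}+\frac29=\frac{76}{270}.
\]
An extra factor $1/\Delta$ on $B$ would raise the first value to $78/270$, contradicting the efficiency theorem.

\section{Concluding Remarks}

The proof keeps the functional and the model apart. Lemma \ref{gini} concerns only the Gini index, and Lemmas \ref{logit} and \ref{resid} concern only the DRM. The latter two apply to any functional whose linear term is square integrable under $G_0$ and $G_1$ and whose remainder is bounded by a multiple of the squared $L^2$ distance. The random ratio $n_{11}/n_{01}$ is absorbed into a logistic intercept, which is why excess zeros need no separate analysis of the likelihood.

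\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, J. A. (1979). Multivariate logistic compounds. \emph{Biometrika} 66, 17--26.
\item Beutner, E. and Z\"ahle, H. (2014). Continuous mapping approach to the asymptotics of U- and V-statistics. \emph{Bernoulli} 20, 846--877.
\item Davidson, R. (2009). Reliable inference for the Gini index. \emph{J. Econometrics} 150, 30--40.
\item del Barrio, E., Gin\'e, E. and Matr\'an, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. \emph{Ann. Probab.} 27, 1009--1071.
\item Dorfman, R. (1979). A formula for the Gini coefficient. \emph{Rev. Econ. Statist.} 61, 146--149.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
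\item Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In \emph{Probability and Statistics: The Harald Cram\'er Volume}, 213--234.
\item Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. \emph{Biometrika} 66, 403--411.
\item Qin, J. and Zhang, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. \emph{Biometrika} 84, 609--618.
\item Qin, Y., Rao, J. N. K. and Wu, C. (2010). Empirical likelihood confidence intervals for the Gini measure of income inequality. \emph{Economic Modelling} 27, 1429--1435.
\item Wang, C., Marriott, P. and Li, P. (2017). Testing homogeneity for multiple nonnegative distributions with excess zero observations. \emph{Comput. Statist. Data Anal.} 114, 146--157.
\item Wang, X., Wang, C., Yu, T. and Li, P. (2026). Semiparametric inference for inequality measures under nonignorable nonresponse using callback data. arXiv:2601.10501.
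\item Yuan, M., Li, P. and Wu, C. (2021). Semiparametric inference on Gini indices of two semicontinuous populations under density ratio models. arXiv:2106.02741.
\item Yuan, M., Wang, C., Lin, B. and Li, P. (2020). Semiparametric inference on general functionals of two semicontinuous populations. arXiv:2012.07092.
\item Zhuang, W., Yang, W. and Chen, J. (2025). Bootstrap consistency for empirical likelihood in density ratio models. arXiv:2510.20541.
\end{list}}

\newpage
\begin{center}{\large\bf Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{The setting and three lemmas}

Attach to each positive observation $x$ its sample label $y\in\{0,1\}$, and write $\Pn f=n^{-1}\sum_+f(X_{ij},i)$. The measure $M=a_0G_0+a_1G_1$ satisfies
\begin{equation}\label{M}
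dM=\Delta h\,dG_0,\qquad h_i\,dM=a_i\,dG_i .
\end{equation}
By the law of large numbers, $n_{i1}/n\to a_i$ and
\begin{equation}\label{lln}
\Pn f\to Pf:=\sum_{i=0}^1a_i\int f(x,i)\,dG_i=\int\{h_0f(x,0)+h_1f(x,1)\}\,dM
\end{equation}
in probability, provided $P|f|<\infty$. Thus, under $P$ and given $x$, the label has mean $h_1$ and variance $h_0h_1$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm under Lebesgue measure on $(0,\infty)$. Condition C2 says that $Q$ has a finite moment generating function near zero under $G_1$. We can therefore fix $\epsilon>0$ with $\int e^{3\epsilon|Q|}\,dG_1<\infty$. For scalar or vector functions with components in $L^2(G_1)$, define
\[
\ip fg=\int fg^\top h_0h_1\,dM=a_0E_0(h_1fg^\top),\qquad \Pi f=\ip fQA^{-1}Q .
\]
The integral is finite by \eqref{M}, and $A=\ip QQ$ is positive definite by C3. So $\Pi$ is the orthogonal projection onto the span of the components of $Q$. Since one component is the constant $1$,
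\begin{equation}\label{centre}
a_i\int(i-h_1)(f-\Pi f)\,dG_i=\pm\ip{f-\Pi f}{1}=0,\qquad i=0,1.
\end{equation}

\subsection{A quadratic identity for the Gini index}

For a CDF $K$ on $(0,\infty)$ with finite mean, put $\kappa(K)=\|1-K\|^2/m(K)$, and let $\kappa_i=\kappa(G_i)$. If $U,V$ are independent with CDF $K$, then $E\min(U,V)=\|1-K\|^2$ and $\psi(K)=E\max(U,V)+E\{UI(U=V)\}$. Hence
\begin{equation}\label{atom}
\psi(K)/m(K)=2-\kappa(K)+\delta,\qquad 0\le\delta\le\text{the largest jump of }K.
\end{equation}
In particular $\psi_i=(2-\kappa_i)m_i$. Applying $|x-z|=x+z-2\min(x,z)$ under $F_i$ gives $\G_i=1-(1-\nu_i)\kappa_i$. The expression in braces in $u_i$ is $\int\max(x,z)\,dG_i(z)=x+m_i-\int_0^x(1-G_i)$. With these three substitutions, \eqref{phi} becomes
\begin{equation}\label{phi2}
\varphi_i(x)=\frac{1-\nu_i}{m_i}\Big\{\kappa_i(x+m_i)-2\int_0^x(1-G_i)\Big\}.
\end{equation}
This function grows at most linearly, so it lies in $L^2(G_0)\cap L^2(G_1)$ by C4.

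\begin{lemma}\label{gini}
We have $\int\varphi_i\,dG_i=0$. Let $K_n$ be random CDFs on $(0,\infty)$, with jumps at most $1/n_{i1}$, such that
\begin{equation}\label{hyp}
m(K_n)-m_i,\qquad \int\varphi_i\,dK_n,\qquad \|K_n-G_i\|\qquad\text{are all }O_p(n^{-1/2}).
\end{equation}
Then the estimator \eqref{est}, computed with $K_n$ in place of $\hat G_i$, equals
\[
\G_i+\kappa_i(\hat\nu_i-\nu_i)+\int\varphi_i\,dK_n+o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Fubini's theorem and the expansion of a square give, respectively,
\begin{align*}
\frac{m_i}{1-\nu_i}\int\varphi_i\,dK&=\kappa_i\,m(K)+\kappa_im_i-2\int_0^\infty(1-K)(1-G_i),\\
\|K-G_i\|^2&=\kappa(K)m(K)+\kappa_im_i-2\int_0^\infty(1-K)(1-G_i).
\end{align*}
Subtracting, we obtain the exact identity
\begin{equation}\label{square}
(1-\nu_i)\{\kappa_i-\kappa(K)\}=\frac{m_i}{m(K)}\int\varphi_i\,dK-\frac{1-\nu_i}{m(K)}\|K-G_i\|^2 .
\end{equation}
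Taking $K=G_i$ proves the first claim. For $K=K_n$, the right side is $\int\varphi_i\,dK_n+O_p(n^{-1})$, so $\kappa(K_n)\to\kappa_i$ in probability. By \eqref{atom}, the estimator is within $1/n_i$ of
\[
1-(1-\hat\nu_i)\kappa(K_n)=\G_i+\kappa(K_n)(\hat\nu_i-\nu_i)+(1-\nu_i)\{\kappa_i-\kappa(K_n)\}.
\]
The second claim follows because $\hat\nu_i-\nu_i=O_p(n^{-1/2})$.
\end{proof}

\subsection{The MELEs and logistic residuals}

Let $\sigma(z)=e^z/(1+e^z)$, $\pi_t=\sigma(t^\top Q)$ and $\mathbf e=(1,0,\ldots,0)^\top$. Define
\[
\ell(t)=\Pn\{y\,t^\top Q-\log(1+e^{t^\top Q})\},\qquad Z_t(f)=\Pn\{(y-\pi_t)f\}.
\]
The function $\ell$ is concave, with gradient $Z_t(Q)$.

\begin{lemma}\label{logit}
Suppose that $n_{01},n_{11}>0$ and that $\ell$ has a unique maximizer $\hat t$. Then \eqref{el} has a unique constrained maximizer, and $\hat G_0$ and $\hat G_1$ put masses $(1-\pi_{\hat t})/n_{01}$ and $\pi_{\hat t}/n_{11}$ at the positive observations. Consequently, for every $f$,
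\begin{equation}\label{diff}
\int f\,d\hat G_i=\int f\,d\tilde G_i+(-1)^i\frac n{n_{i1}}Z_{\hat t}(f).
\end{equation}
\end{lemma}

\begin{proof}
Put $t=\theta+\log(n_{11}/n_{01})\mathbf e$ and $c_{ij}=p_{ij}\{n_{01}+n_{11}e^{\theta^\top Q(X_{ij})}\}$. Then \eqref{el} equals $n\ell(t)+\sum_+\log c_{ij}-\sum_in_{i1}\log n_{i1}$. The constraints force the $c_{ij}$ to average $1$. So $\sum_+\log c_{ij}\le0$, with equality only when all $c_{ij}=1$. The choice $t=\hat t$, $c_{ij}=1$ gives the stated masses, and it is feasible because $Z_{\hat t}(1)=0$. The masses of $\tilde G_0$ and $\tilde G_1$ are $(1-y)/n_{01}$ and $y/n_{11}$, which gives \eqref{diff}.
\end{proof}

\begin{lemma}\label{resid}
With probability tending to one, $\ell$ has a unique maximizer $\hat t$. Moreover:
\begin{itemize}
\item[(a)] for $f\in L^2(G_1)$, $Z_{\hat t}(f)$ is $O_p(n^{-1/2})$ and equals $\Pn\{(y-h_1)(f-\Pi f)\}+o_p(n^{-1/2})$;
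\item[(b)] with $I_z(x)=I(x>z)$, we have $\|z\mapsto Z_{\hat t}(I_z)\|=O_p(n^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $a_{in}=n_i(1-\nu_i)/n$ and $\tau_n=\theta^*+\log(a_{1n}/a_{0n})\mathbf e$. By C1, $\tau_n$ has a limit $\tau$, and $\pi_\tau=h_1$. The DRM reads $a_{1n}(1-\pi_{\tau_n})\,dG_1=a_{0n}\pi_{\tau_n}\,dG_0$. For $f\in L^2(G_1)$ this gives $EZ_{\tau_n}(f)=0$ and, on bounding the variance of each summand by its second moment,
\begin{equation}\label{var}
nE\{Z_{\tau_n}(f)^2\}\le a_{1n}\int(1-\pi_{\tau_n})f^2\,dG_1\le\int f^2\,dG_1 .
\end{equation}

Next, we have $\sigma'\le\sigma$, $|\sigma''|\le\sigma$, $\sigma(z+s)\le e^{|s|}\sigma(z)$ and $|Q|\ge1$. So on $|t-\tau|\le\epsilon$, the gradient and Hessian of $t\mapsto\pi_t$ are bounded in norm by $L=h_1|Q|^2e^{\epsilon|Q|}$. The gradient at $\tau$ is $h_0h_1Q$. Therefore
\[
|\pi_{\tau_n+s}-\pi_{\tau_n}-h_0h_1Q^\top s|\le(|\tau_n-\tau|+|s|)\,|s|\,L
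\]
whenever $|\tau_n-\tau|+|s|\le\epsilon$. Also $P(L|f|)=a_1\int|Q|^2e^{\epsilon|Q|}|f|\,dG_1$ is finite by the Cauchy--Schwarz inequality. Thus \eqref{lln} gives, for each fixed $C$,
\begin{equation}\label{taylor}
Z_{\tau_n+s}(f)=Z_{\tau_n}(f)-\ip fQs+o_p(n^{-1/2})\quad\text{uniformly in }|s|\le Cn^{-1/2}.
\end{equation}

Take $f=Q$, and let $\lambda>0$ be the least eigenvalue of $A$. On the sphere $|s|=Cn^{-1/2}$,
\[
n\,s^\top\nabla\ell(\tau_n+s)\le C\sqrt n\,|Z_{\tau_n}(Q)|-\lambda C^2+o_p(1).
\]
By \eqref{var}, the right side is negative with probability arbitrarily near one when $C$, and then $n$, are large. In that event the maximum of $\ell$ over the ball is interior, and hence global by concavity. Since $\Pn(h_0h_1QQ^\top)\to A$, the observed values of $Q$ span the whole space with probability tending to one, and then $\ell$ is strictly concave. This proves existence, uniqueness and $\hat t-\tau_n=O_p(n^{-1/2})$.

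(a) Let $r=f-\Pi f$. Using first $Z_{\hat t}(Q)=0$, and then \eqref{taylor} with $\ip rQ=0$, we get
\[
Z_{\hat t}(f)=Z_{\hat t}(r)=Z_{\tau_n}(r)+o_p(n^{-1/2}),
\]
which is $O_p(n^{-1/2})$ by \eqref{var}. It remains to replace $\tau_n$ by $\tau$. They differ only in the intercept, so $|\pi_{\tau_n}-h_1|\le(e^{|\tau_n-\tau|}-1)h_1$. As $P(h_1^2r^2)\le a_1\int r^2\,dG_1<\infty$, the difference $Z_{\tau_n}(r)-Z_\tau(r)$ has variance $o(1/n)$. Its mean is zero, because $EZ_{\tau_n}(r)=0$ and, by \eqref{centre}, $EZ_\tau(r)=0$.

(b) Integrating \eqref{var} gives $E\|z\mapsto Z_{\tau_n}(I_z)\|^2\le m_1/n$. Since $\|z\mapsto I_z(x)\|=\sqrt x$, the triangle inequality gives, with probability tending to one,
\[
\|z\mapsto Z_{\hat t}(I_z)-Z_{\tau_n}(I_z)\|\le|\hat t-\tau_n|\,\Pn(L\sqrt x)=O_p(n^{-1/2}).\qedhere
\]
\end{proof}

\section{Proof of Theorem 1}

\subsection{Linear approximations of the estimators}

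Given $n_{i1}>0$, the CDF $\tilde G_i$ is the empirical CDF of a random sample from $G_i$. The conditional mean of $\|\tilde G_i-G_i\|^2$ is therefore $n_{i1}^{-1}\int_0^\infty G_i(1-G_i)\le m_i/n_{i1}$. Together with C4 and Chebyshev's inequality, this shows that $\tilde G_i$ satisfies \eqref{hyp}. So does $\hat G_i$, by Lemma \ref{resid} and by \eqref{diff} with $f=x$, $\varphi_i$ and $I_z$. The positive observations are almost surely distinct, so both CDFs have jumps at most $1/n_{i1}$. Hence Lemma \ref{gini} applies to both.

Define
\[
T_n=\begin{pmatrix}\kappa_0(\hat\nu_0-\nu_0)\\ \kappa_1(\hat\nu_1-\nu_1)\end{pmatrix},\quad
b=\begin{pmatrix}h_0\varphi_0/a_0\\ h_1\varphi_1/a_1\end{pmatrix},\quad
g=\begin{pmatrix}-\varphi_0/a_0\\ \varphi_1/a_1\end{pmatrix},\quad
\zeta_v=b+(y-h_1)v .
\]
Then $\zeta_g=((1-y)\varphi_0/a_0,\ y\varphi_1/a_1)^\top$, so the entries of $\Pn\zeta_g$ are $\int\varphi_i\,d\tilde G_i+o_p(n^{-1/2})$. By \eqref{diff} and Lemma \ref{resid}(a), passing from $\tilde G_i$ to $\hat G_i$ subtracts $\Pn\{(y-h_1)(g-\Pi g)\}$, up to $o_p(n^{-1/2})$. Lemma \ref{gini} now yields
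\begin{align}
(\tilde\G_0-\G_0,\ \tilde\G_1-\G_1)^\top&=T_n+\Pn\zeta_g+o_p(n^{-1/2}),\label{lin1}\\
(\hat\G_0-\G_0,\ \hat\G_1-\G_1)^\top&=T_n+\Pn\zeta_{\Pi g}+o_p(n^{-1/2}).\label{lin2}
\end{align}
Thus fitting the DRM replaces $g$ by its projection $\Pi g$.

\subsection{The limit law and its covariance}

Let $v$ be $g$ or $\Pi g$. By \eqref{lln},
\[
P(\zeta_v\zeta_v^\top)=\int bb^\top dM+\ip vv,
\]
which is finite. By $\int\varphi_i\,dG_i=0$ and \eqref{centre}, $\int\zeta_v(x,i)\,dG_i=0$ for each $i$. Hence each summand $I(X_{ij}>0)\zeta_v(X_{ij},i)$ of $\Pn\zeta_v$ has mean zero and is uncorrelated with $I(X_{ij}=0)$. The covariance of $\sqrt n\,T_n$ tends to $\diag\{\kappa_i^2\nu_i(1-\nu_i)/w_i\}=\Lambda$. The central limit theorem, applied within each of the two independent samples, gives
\begin{equation}\label{clt}
\sqrt n\,(T_n+\Pn\zeta_v)\to N\Big(0,\ \Lambda+\int bb^\top dM+\ip vv\Big)\quad\text{in distribution}.
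\end{equation}

Take $v=\Pi g$. By \eqref{phi}, $Ju=(\varphi_0,\omega\varphi_1)^\top$ and $J\tilde u=(-\rho\varphi_0,(1-\rho)\varphi_1)^\top$. Equivalently, $b=Ju/(\Delta h)$ and $g=J\tilde u/(a_0\rho)$. Therefore
\[
\int bb^\top dM=\frac1\Delta JE_0\Big(\frac{uu^\top}h\Big)J^\top,\qquad
\ip{\Pi g}{\Pi g}=\ip gQA^{-1}\ip Qg=\frac1{\rho^2}JBJ^\top .
\]
With \eqref{lin2} and \eqref{clt}, this proves Theorem \ref{thm1}.\qed

\section{Proof of Theorem 2}

Part (a) follows from \eqref{lin1} and \eqref{clt} with $v=g$, since $P(\zeta_g\zeta_g^\top)=\diag\{a_i^{-1}\int\varphi_i^2\,dG_i\}$. For (b), \eqref{clt} and Pythagoras' theorem give
\[
\Sigma_{non}-\Sigma=\ip gg-\ip{\Pi g}{\Pi g}=\ip{g-\Pi g}{g-\Pi g}.
\]
Since $D=\tilde u-\Pi\tilde u$, we have $g-\Pi g=JD/(a_0\rho)$. The right side is therefore $(a_0\rho^2)^{-1}JE_0(h_1DD^\top)J^\top$, and $a_0=\Delta(1-\rho)$.\qed

\end{document}
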